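# One Pure Second-Order Unknown Can Replace Recursion in Programs with Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyễn and Van Horn reduce the search for a higher-order input that crashes a call-by-value PCF program to queries for a first-order solver. When inputs are first-order, such a reduction is a decision procedure on recursion-free programs, relative to the solver. We show that this guarantee cannot be extended to second-order inputs.

Our programs have no recursion, may stop when an assumption fails, and have one pure unknown of type (nat → nat) → nat. Given an equality test, this fragment is as expressive as the whole language: every program, with recursion and unknowns at any types, translates into it so that the same numeric inputs admit a counterexample. Even when the program uses no primitive operations, the existence of a counterexample is undecidable, and there is no computable bound on how often a counterexample must call its argument.

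For one unknown of type nat, nat → nat, (nat → nat) → nat, and so on, we find the exact boundary. Undecidability begins at order two in general, and at order four if the unknown is only called from outside every λ. We also give a small program whose bug the published refinement rules miss.

## 1 Introduction

Symbolic execution of a loop-free first-order program ends after finitely many paths. The inputs that reach a given error are therefore described by one existential formula, and a solver either produces such an input or shows that there is none. Bounded model checking rests on this fact.

Nguyễn and Van Horn [12] carry symbolic execution over to Symbolic PCF (SPCF), in which unknown values may be pure functions of any order. They refine an unknown function into one of a few shapes when it is applied, so that only first-order constraints reach the solver. Their completeness theorem asserts that every reachable error is found. You, Findler and Dimoulas [17] prove a theorem of this kind for a richer grammar of inputs. Neither theorem says when an unsuccessful search may end. The known obstacle to termination is Loader's undecidability theorem [9], which Ong and Tzevelekos [14] apply to reachability. It needs unknowns of order three.

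In this paper we show that a single unknown of order two already defeats termination, and that it can do all the work of recursion. A pure function inspects its argument at finitely many points. The program cannot list these points, but it can demand that a given number be one of them, and it can demand that all of them pass a check. If the check makes the first kind of demand, the set of points must be closed under a rule of the program's choosing. The counterexample then has to contain an entire computation.

Our lower bounds use *assumptions*: a run can stop without reaching the error being sought. SPCF provides this, because its theorems concern one error label at a time. Divergence or a contract that blames the unknown serves equally well (§4.1). We make no undecidability claim for terminating programs in which every failure counts as the error sought.

**Contributions.** Write τ₀ = nat and τₖ₊₁ = τₖ → nat.

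1. We show that recursion-free programs with assumptions, equality and one unknown of type τ₂ express every computably enumerable union of path conditions with finitely many numerals. No SPCF program expresses more (Theorem 1).
2. We prove undecidability at type τ₂ for programs with no primitive operations, not even equality (Theorem 2).
3. We classify recursion-free programs with one unknown of type τₖ (Theorems 3 and 4). In the table, a *flat* program calls its unknown only from outside every λ. "One formula" means that a single solver query decides whether there is a counterexample. "Universal" means as expressive as all of SPCF.

| | k ≤ 1 | k = 2, 3 | k ≥ 4 |
|---|---|---|---|
| flat programs | one formula | one formula | universal |
| all recursion-free programs | one formula | universal | universal |

**Outline.** We begin with two examples (§2), then give the model and prove the theorems (§3). We consider other language features (§4), discuss earlier work (§5) and conclude (§6).

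## 2 Worked examples

In both examples, `F` is an unknown of type (nat → nat) → nat. Zero is false and every other number is true.

### 2.1 A counterexample that asks two questions

```
if F (λy. 0) = 0 and F (λy. y = 0) and F (λy. y = 1)
then error else 0
```

The value `λf. if f 0 then 1 else f 1` is a counterexample.

At this type, the rules in Figure 2 of [12] offer two shapes. Rule *AppOpq2* gives `λf. L`, and rule *AppHavoc* gives `λf. L₂ (f L₁)`, where the L's stand for closed values. The first shape is constant. The second reads its argument at one point, and at that point at least one of the last two callbacks agrees with `λy. 0`. So no instance of either shape reaches the error, and the completeness theorem of [12] does not hold for the rules as printed.

The remedy for this example is to let the unknown call its argument repeatedly, as the inputs of [17] do. One might hope to compute from the program how many calls are enough. The next example suggests why that fails.

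### 2.2 A loop without recursion

Let `collatz u` be u/2 for even u and 3u + 1 for odd u. The following program has a numeric input `x`.

```
let mem a = F (λy. y = a) in
assume (mem x);
assume (F (λu. assume (mem (collatz u)); 0) = 0);
error
```

Suppose the error is reached. Let Q be the finite set of numbers to which `F` applies the callback on the third line. The callback answers 0 each time, and `F` then returns 0.

If a ∉ Q, then `λy. y = a` also answers 0 throughout Q, so purity forces `mem a` to return 0. Hence `mem a` can be true only for a ∈ Q. The second line thus puts x in Q, and the third makes Q closed under `collatz`. The orbit of x must be finite.

Conversely, if the orbit is finite, let `F` test whether its argument is true somewhere on the orbit. This is a counterexample.

So this four-line program can crash on every input exactly when no Collatz orbit is unbounded. Below we replace `collatz` by a step of an arbitrary machine, and use `F` to store the machine's memory too.

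## 3 Formal model and main results

### 3.1 Programs and error sets

We use call-by-value PCF with base type nat. Expressions are built from variables, numerals, λ, application, `let`, `if`, recursion, and a finite set of first-order primitives that includes equality. Primitives denote total functions on ℕ; a partial one, such as division, is a total one behind a test. Boolean connectives abbreviate conditionals, and sequencing abbreviates `let`. The order of nat is 0, and the order of S → T is max(order S + 1, order T).

Two constants end a run. The constant `error` is the failure being sought, and `stop` is any other. In SPCF they can be written as divisions by zero with different labels. We write `assume E` for `if E then 0 else stop`.

A *program* P is an expression of type nat whose free variables are numeric *inputs* x̄ and *unknowns* of arbitrary types. It is *loop-free* if it contains no recursion. A *counterexample* at ā assigns closed values to the unknowns so that P reaches `error` on inputs ā. These values may use the whole language except `error`, since failures of unknown code are not of interest. The *error set* of P is

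  Err(P) = { ā : P has a counterexample at ā }.

A program with no inputs simply has a counterexample or has none.

### 3.2 Path formulas

A *path formula* has the form ∃ȳ. φ(x̄, ȳ), where φ is a Boolean combination of equations between terms built from variables, numerals and primitives. A *solver* decides whether a path formula is satisfiable.

A *path enumeration* is an algorithm that lists path formulas in x̄, together with a finite set containing all their numerals. It *defines* the set of tuples that satisfy some listed formula.

An expression whose only free variables are numeric can be run symbolically in the usual way: numbers are kept as terms, and each `if` forks. For a loop-free expression the resulting tree is finite. Indeed, every branch terminates by normalization for the simply typed λ-calculus with binary choice, and König's lemma applies. The same holds in the presence of opaque functions whose calls just return fresh numeric variables.

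**Lemma 1.** *From any program P one can compute a path enumeration that defines Err(P).*

*Proof.* List all assignments of closed `error`-free values to the unknowns, replacing the numerals in these values by fresh variables ȳ. Run the resulting expressions symbolically, interleaving the runs. Whenever a branch reaches `error` under condition φ, list ∃ȳ. φ. Only 0 and the numerals of P occur. ∎

### 3.3 Replaying an unknown function

A closed value F : τ₂ acts as a deterministic questioner. Run F c with c an opaque constant. Whenever the run reaches a call c a, we say that F *asks* a. In the run of F f, the question is answered by evaluating f a. Any calls of F made during that evaluation belong to f, and their questions are not counted. What F does next depends only on the answers it has received.

**Lemma 2 (Replay).** *Suppose F f returns n, and let Q be the finite set of questions asked. Then f returns on all of Q. Moreover, for every closed value f′ : τ₁:*

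*(a) if f′ returns the same answers as f on Q, then F f′ returns n;*

*(b) if F f′ returns, then either f′ returns the same answers as f on all of Q, or it returns a different answer at some point of Q.*

*Proof.* The two runs ask the same questions for as long as they receive the same answers. This gives (a). If they ever part, they do so at a question in Q. If F f′ returns, then f′ answered that question, which gives (b). ∎

The counterexamples for our two main constructions have the following form. Here N ≥ 1, and T is a finite table with default value 0, written using equality tests:

```
F[T,N] = λf. let i = f 0 in
             if i then T(i, f 1) else (f 1 or f 2 or ... or f N)
```

A callback that is nonzero at 0 requests a table entry. Any other callback is searched on {1, …, N}. Programs read the table through

```
get i a = F (λy. if y then a else i)
```

For F = F[T,N] and i ≠ 0, this returns T(i, a). For an arbitrary closed F, it is still a partial function of i and a.

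### 3.4 Eliminating recursion

Theorem 1 says that the description in Lemma 1 cannot be improved, even for a small fragment of the language.

**Theorem 1 (Universality).** *From a path enumeration defining a set R, one can compute a loop-free program P with one unknown F : τ₂ such that Err(P) = R. At most two of the program's calls of F are pending at any time.*

*Consequently, every program can be effectively translated into one of this form with the same error set.*

*Proof.* We pass from the enumeration to a machine, and from the machine to a program.

**The machine.** Consider nondeterministic machines with finite control and finitely many registers and stacks of numbers. An instruction can:

- assign a term over the registers to a register;
- guess a number;
- test an equation or disequation;
- push, pop, or test that a stack is empty.

Some such machine accepts exactly R. It simulates a Turing tape with two stacks, runs the enumeration, and chooses one listed formula. It guesses the quantified variables and evaluates the subterms in order, keeping their values on a third stack. To read an earlier value, it moves the values above it to a fourth stack and back. It accepts if the formula is true. Finite control suffices because only finitely many primitives and numerals occur.

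**Configurations.** We represent stacks using two functions hd and tl. The number 0 represents the empty stack. If s ≠ 0 and tl(s) represents w, then s represents w with hd(s) on top.

A configuration is now a fixed-length tuple c, holding the control state, the registers and one number per stack. The stack instructions become conditions on consecutive configurations:

- push r: s′ ≠ 0 ∧ hd(s′) = r ∧ tl(s′) = s;
- pop into r: s ≠ 0 ∧ r′ = hd(s) ∧ s′ = tl(s);
- emptiness test: s = 0.

The other instructions have their evident quantifier-free descriptions. Each transition also fixes the two control states and preserves the components it does not change. Let Step(c, c′) be the disjunction over all transitions. Let Init(x̄, c) describe the initial configuration, with empty stacks, and let Accept(c) test the control state.

For *any* functions hd and tl, a sequence that starts in Init and follows Step represents a run of the machine. This follows by induction, since each of the three conditions preserves the representation of stacks.

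**The program.** Let `next`, `prev`, `hd` and `tl` be `get 1`, …, `get 4`. Let `conf u` stand for the tuple `get 5 u`, `get 6 u`, …, with one entry per component of a configuration. The program is:

```
let mem a = F (λy. y = a) in
let visit u =
  if u = 0 or Accept(conf u) then 0
  else let v = next u in
       assume (v ≠ 0 and v ≠ 1 and prev v = u
               and Step(conf u, conf v) and mem v)
in
assume (Init(x̄, conf 1) and mem 1);
assume (F visit = 0);
error
```

The callbacks of `get` and `mem` do not call F, so at most two calls are pending. Note that `visit` can return only 0.

**Reaching the last line implies acceptance.** Let F be any closed value for which the last line is reached on inputs ā. Extend the partial functions `get i` to total ones arbitrarily. This does not change the value of any test whose evaluation returned.

Let Q be the set of questions asked in the call `F visit`, which returns 0. Then `visit` returns 0 throughout Q. By Lemma 2(a), `mem a` returns 0 for every a ∉ Q. Hence

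  (∗) if `mem a` returns true, then a ∈ Q.

Put u₁ = 1. By (∗), u₁ ∈ Q, and conf(u₁) is initial. Suppose that uⱼ is a nonzero member of Q and that conf(uⱼ) is not accepting. Put uⱼ₊₁ = next(uⱼ). Since `visit` returns on uⱼ, its assumption holds there. Together with (∗), this gives

  uⱼ₊₁ ∈ Q ∖ {0, 1},  prev(uⱼ₊₁) = uⱼ,  Step(conf(uⱼ), conf(uⱼ₊₁)).

The uⱼ are distinct. To see this, suppose uᵢ = uⱼ with i < j and i least. We cannot have i = 1, because uⱼ ≠ 1. If i > 1, applying prev gives an earlier repetition.

Since Q is finite, the sequence ends, and it can end only at an accepting configuration. So ā ∈ R.

**Acceptance implies a counterexample.** Take an accepting run c₁, …, c_N on ā. Represent the stack created by the j-th push by the number j, and define hd and tl accordingly. Let T record these functions, along with conf(j) = cⱼ for j ≤ N, and next(j) = j + 1 and prev(j + 1) = j for j < N.

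Take F = F[T,N]. Every lookup returns its intended value, and `mem a` is true for 1 ≤ a ≤ N. Thus `visit` returns 0 on 0, …, N, the call `F visit` returns 0, and the error is reached.

The last sentence of the theorem follows from Lemma 1. ∎

For example, suppose the primitives are equality and successor. Listing formulas x = succⁿ(0) shows that every computably enumerable subset of ℕ is the error set of a loop-free program. Such an error set need not be definable in Presburger arithmetic, even with quantifiers.

### 3.5 Programs without primitives

Theorem 2 says that the difficulty does not come from the theory of base values. Its programs can only pass numbers around and branch on whether they are zero.

We use Trakhtenbrot's theorem [16]: the halting problem many-one reduces to deciding whether a relational first-order sentence has a nonempty finite model. We may assume that the sentence has no equality, by replacing equality with a relation axiomatized as a congruence. We may also assume that all its relations have positive arity.

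**Theorem 2 (Undecidability without primitives).** *From an equality-free relational sentence φ, one can compute a loop-free program P_φ with no inputs, no primitives and one unknown F : τ₂, such that P_φ has a counterexample if and only if φ has a nonempty finite model.*

*If the smallest such model has m elements, then every counterexample asks at least m distinct questions of `λy. 0`, and some counterexample asks m + 1.*

*Proof.* First put φ in prenex form, with variables u₁, …, uₙ and matrix ψ. Introduce relations Aⱼ(u₁, …, uⱼ) for 0 < j < n, and let A₀ be true and Aₙ be ψ. For each j, take the clause

  ∀u₁ … uⱼ₋₁ Qⱼuⱼ. (Aⱼ₋₁ → Aⱼ),

where Qⱼ is the j-th quantifier. These clauses have models of exactly the same sizes as φ. Adding vacuous quantifiers, we may assume that each has the form ∀u₁ … uᵣ ∃v. θ with θ quantifier-free.

Number all the relations R₁, R₂, …. Translate an atom Rᵢ(a₁, …, aₛ) as

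```
get (... (get (get i a₁) a₂) ...) aₛ
```

and translate connectives by conditionals. Write ⟦θ⟧ for the result. The program P_φ is as follows, with one copy of the marked line for each clause:

```
let all p  = F (λy. if y then (p y; 0) else 0) in
let some p = assume (F (λy. if y then p y else 0)) in
assume (not (F (λy. 0)));
some (λv. 1);
all (λu₁. ... all (λuᵣ. some (λv. ⟦θ⟧)) ...);      -- each clause
error
```

**From a counterexample to a model.** Let Q be the set of questions in `F (λy. 0)`, which returns 0. Put D = Q ∖ {0}. We make two observations.

- If `all p` returns, then `p d` returns for every d ∈ D. The callback can answer only 0, so this is Lemma 2(b).
- If `some p` returns, then `p d` returns true for some d ∈ D. Here F returned a nonzero number. By both parts of Lemma 2, the callback gave a nonzero answer at some point of Q, and that point is not 0.

In particular, D is nonempty. Declare Rᵢ(ā) true on D exactly when its translation returns true. Whenever ⟦θ⟧ returns on elements of D, it gives the truth value of θ in this structure. Applying the first observation r times and the second once shows that each clause holds. So φ has a model of size |D| ≤ |Q|.

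**From a model to a counterexample.** Take a model of the clauses on {1, …, N}. Give distinct positive codes to the sequences (i, a₁, …, aⱼ) with j less than the arity of Rᵢ, using code i for the sequence (i).

Let T map the code of such a sequence and an element a to the code of the sequence extended by a. If a is the last argument of Rᵢ, let T give the truth value of the atom instead.

With F = F[T,N], atoms evaluate correctly, `all` visits each of 1, …, N, and `some` searches them. Every assumption holds. This F asks N + 1 questions of `λy. 0`. ∎

**Corollary 1.** *For loop-free programs with assumptions, no primitives and one unknown of type τ₂:*

1. *A sound, complete and terminating counterexample generator requires an oracle that computes the halting problem. No solver for a decidable theory suffices.*
2. *No computable function of the program bounds the number of questions that a counterexample needs to ask in one call.*
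3. *The programs without counterexamples are not computably enumerable, so they have no sound and complete effective proof system.*

*Proof.* Parts 1 and 3 follow from the reduction. A bound as in part 2 would bound the size of a smallest model of φ and so decide finite satisfiability. ∎

### 3.6 The exact boundary

Call a loop-free program with one unknown U of function type *flat* if every occurrence of U is the operator of an application and lies under no λ. A `let` does not itself count as a λ, but the function definition in `let mem a = …` does. The program of §2.1 is flat and that of §2.2 is not.

The next lemma lets us move the lower bounds to other types. We write ≅ for contextual equivalence.

**Lemma 3.** *If T has order at least k, there are closed loop-free terms e : τₖ → T and r : T → τₖ, without primitives, such that for every closed value V : τₖ, the term e V returns and r (e V) ≅ V.*

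*Proof.* Write T = T₁ → … → Tₙ → nat. Let dⱼ : Tⱼ be 0 or a constant-zero function. For k = 0, take e a = λz₁ … zₙ. a and r v = v d₁ … dₙ.

For k > 0, some Tᵢ has order at least k − 1. Let e′ and r′ be the terms for Tᵢ and k − 1 given by induction, and take

  e f = λz₁ … zₙ. f (r′ zᵢ),  r v = λa. v d₁ … (e′ a) … dₙ,

with e′ a in position i. Then r (e f) ≅ λa. f (r′ (e′ a)) ≅ f. ∎

**Theorem 3 (Universal cases).** *Every set defined by a path enumeration is, effectively, the error set of:*

*(a) a loop-free program with one unknown of any prescribed type of order at least 2;*

*(b) a flat program with one unknown of type τₖ, for any prescribed k ≥ 4.*

*Proof.* Let P be the program of Theorem 1, with error set R.

(a) Use `let F = r U in P`, with e and r from Lemma 3 for τ₂. A counterexample U gives the counterexample r U to P. A counterexample F to P gives the counterexample e F.

(b) Use `U (e (λF. P))`, with e and r relating τ₃ to τₖ₋₁. A counterexample F to P gives the counterexample λz. r z F.

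Conversely, `error` occurs only on the last line of P. If it is reached, then some activation of λF. P, on some closed value F, reached that line. This F may itself mention λF. P, but the proof of Theorem 1 applies to every closed F. So the inputs lie in R. ∎

Theorem 4 says that in the remaining cases of the table, the first-order guarantee survives.

**Theorem 4 (Cases with one formula).** *From a loop-free program P one can compute a single path formula defining Err(P), provided that either:*

*(a) all unknowns have order at most 1; or*

*(b) P is flat and its unknown has type τ₂ or τ₃.*

*Proof of (a).* Run P symbolically, letting each fully applied unknown return a fresh variable. The tree is finite. On each branch ending in `error`, add the constraints that calls of the same unknown on equal arguments have equal results. Every counterexample satisfies the constraints of some such branch, and every solution is realized by finite tables. Take the disjunction over these branches and quantify the fresh variables.

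*Proof of (b).* A flat program at τ₂ becomes a flat program at τ₃ with the same error set if each call F E is replaced by U (e E), where e : τ₁ → τ₂ comes from Lemma 3. So let the unknown be U : τ₃.

Let U occur n times. Every run makes at most n calls of U, on arguments made of known code and numerals. We can compute a bound q on the number of questions any such argument asks. To do so, run P symbolically with U opaque, and then run each argument found on an opaque function. All these trees are finite.

Define *trees*, with a free variable g : τ₂, by

```
D ::= numeral
    | case g (λx. case x of {a ↦ D_a | a ∈ A}) of {b ↦ D′_b | b ∈ B}
```

Here |A| ≤ nq and |B| ≤ n, and each `case` is a chain of equality tests with default 0. A numeral has height 0. We show that any counterexample can be replaced by λg. D for a tree D of height at most n.

Fix a run that reaches `error`, and let G₁, …, Gₘ be the arguments passed to U. If m = 0, any tree will do. Otherwise, let S ⊆ {1, …, m} be nonempty, and let E be an `error`-free expression of type nat whose only free variable is g. Write Eᵢ for E[Gᵢ/g]. We use three notions.

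- E is *good* on S if each Eᵢ with i ∈ S returns or reaches `error`.
- E is *uniform* on S if these Eᵢ all return the same numeral.
- A tree D *covers* E on S if, for each i ∈ S, either Dᵢ reaches `error`, or Dᵢ and Eᵢ return the same numeral.

**Claim.** *If E is good on S, then some tree of height at most |S| covers E on S.*

We use induction on |S|. If E is uniform, a numeral covers it.

Otherwise, run E with g opaque, replacing each call of g that is uniform on S by its result. Since E is good but not uniform, we must meet a call g f that is good but not uniform. Among *all* calls g f with this property, where f is an `error`-free value that may mention g, choose one whose runs on S take the fewest steps in total.

For each number a, let S_a consist of those i ∈ S for which Gᵢ asks a in (g f)ᵢ. At most nq of these sets are nonempty, and f a is good on each nonempty S_a. We cover it there as follows.

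- If S_a ≠ S, induction gives a covering tree D_a of height less than |S|.
- If S_a = S, then f a is uniform. Otherwise, running f a as above would give a good, non-uniform call taking fewer steps than g f. So a numeral D_a covers it.

For each number b, let S′_b consist of those i ∈ S for which (g f)ᵢ returns b. Each S′_b is a proper subset of S, because g f is not uniform. When S′_b is nonempty, induction gives a tree D′_b of height less than |S| that covers E on it.

Assemble the D_a and D′_b into a tree D, and let i ∈ S. In Dᵢ, the function Gᵢ receives the same answers as in (g f)ᵢ, unless `error` is reached first. So the call either reaches `error` or returns the b with i ∈ S′_b. In the second case D′_b takes over. Thus D covers E, which proves the claim.

Apply the claim to E = V g, where V is the counterexample, and S = {1, …, m}. With λg. D in place of V, the program makes the same calls and receives the same results until it reaches `error`.

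Up to the choice of numerals, there are finitely many trees of height at most n. For each, replace its numerals by fresh variables, substitute λg. D for U, and run the resulting loop-free expression symbolically. The existentially quantified disjunction of all branches reaching `error` defines Err(P). ∎

## 4 Extensions

### 4.1 Divergence and contracts

The lower-bound proofs use only that `stop` neither returns nor counts as the error. They are unchanged if `stop` diverges, and the programs then have a single error site.

With contracts, the program of Theorem 1 needs neither divergence nor a second error site in known code. Turn its two top-level assumptions into conditionals that return 0 on failure. Turn the check in `visit` into a flat contract on the domain of `λu. 0`, so that a violation blames the caller F. Then `error` is the only failure for which known code can be blamed. Thus Theorem 1 also applies to a tool that reports any such failure.

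### 4.2 Parallel and noncomputable unknowns

The proof of Theorem 1 uses part (a) of Lemma 2 but not part (b). A finite set Q with property (a), on which f is defined, exists for every Scott-continuous functional. So the error set of that program is unchanged if F ranges over all continuous functionals, with `stop` read as undefined. This includes parallel and noncomputable ones.

### 4.3 Contextual equivalence and call-by-name

In P_φ, read `stop` as divergence and replace `error` by 0. Two closed PCF functions are contextually equivalent exactly when they are equivalent on every closed argument. So λF. P_φ is equivalent to λF. `stop` exactly when φ has no finite model. Contextual equivalence of recursion-free terms with a divergent constant is therefore undecidable at the fixed type τ₃.

Theorem 2 and this consequence also hold under call-by-name. Replace `λy. 0` by `λy. if y then 0 else 0`. Every callback passed to F now begins by testing its argument. It is therefore equivalent to an oracle that evaluates its argument to a numeral and then answers. Lemma 2 holds for such callbacks, and the rest of the proof is the same.

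### 4.4 Mutable state and finite data

Purity is necessary. Let P be loop-free and stateless, and allow its unknown F : τ₂ private mutable state. In a run reaching `error`, each completed call of F matters only through its result, and each pending call only through its pending question. So we may replace F by

```
λf. if ∗ then ∗ else (f ∗; stop)
```

where each evaluation of ∗ chooses a number. Conversely, a counter and a table realize any finite sequence of choices. The resulting program has a finite symbolic tree, so one path formula defines its error set. The purity annotation suggested in §4.4 of [12] thus turns a problem that is decidable relative to the solver into an undecidable one.

Infinite data is necessary as well. Over a finite base type, a pure value of type τ₂ is equivalent to a decision tree that never repeats a question. There are finitely many such trees, and they can all be tried.

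## 5 Related work

**Higher-order symbolic execution.** Our setting and question come from Nguyễn and Van Horn [12]. The example in §2.1 concerns the rules of that paper; we make no claim about the untyped rules of its journal successor [13]. You, Findler and Dimoulas [17] stress that an input may have to call its argument more than once, and prove that their search eventually finds a bug if one exists. Corollary 1 shows that, for a specified error, such a guarantee cannot be strengthened to termination on loop-free programs with a second-order input.

**Undecidability in PCF.** Loader [9] proves that contextual equivalence is undecidable in finitary call-by-name PCF. Ong and Tzevelekos [14] deduce that reachability is undecidable for recursion-free programs of order four, whose inputs have order three. These are the closest earlier lower bounds. They need only finite data, whereas ours need an infinite base type. In exchange, ours reach the least possible order of input. Theorem 1 also determines the error sets exactly and survives the addition of parallel inputs. Kobayashi [6] gives undecidability results for finitary languages with effects such as exceptions and references.

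**Sequential functionals.** The view of a second-order function as a questioner is classical; see Longley and Normann [10] and Hofmann, Karbyshev and Seidl [5]. Lemma 2 is a form of it, and the retractions of Lemma 3 are standard. Splitting a finite set of arguments by successive calls, as in Theorem 4(b), is in the spirit of Sieber's definability argument [15]. Theorem 4(a) is Ackermann's reduction [1].

**Uninterpreted functions and program schemes.** Effective disjunctions of first-order conditions are a classical description of computation over a structure [3]. Encoding unbounded storage by uninterpreted functions and assumed equations is also known: Mathur, Madhusudan and Viswanathan [11] do so for programs with loops, in a line going back to Luckham, Park and Paterson [7]. Gurevich [4] shows that one universal quantifier over unary functions with equality gives undecidability. The clause form in Theorem 2 is a standard Skolem-style normal form; see [2, 8] for this and for Trakhtenbrot's theorem. In all these settings, the loop or quantifier is part of the language. Our contribution is to obtain it from the purity of an input.

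## 6 Conclusion

In programs with assumptions and equality, one pure second-order unknown, called from inside its own callback, can stand in for all recursion and all other unknowns. Counterexamples can still be found by enumerating first-order path conditions. But a loop-free program can require an arbitrary computably enumerable family of them, so no solver for a decidable theory makes the search terminate in general. For a single unknown of type τₖ, one solver query suffices exactly up to order one, or up to order three when the program is flat.

## References

[1] W. Ackermann. *Solvable Cases of the Decision Problem.* North-Holland, 1954.

[2] E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem.* Springer, 1997.

[3] H. Friedman. Algorithmic procedures, generalized Turing algorithms, and elementary recursion theory. *Logic Colloquium '69*, 1971.

[4] Y. Gurevich. The decision problem for standard classes. *Journal of Symbolic Logic* 41, 1976.

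[5] M. Hofmann, A. Karbyshev and H. Seidl. What is a pure functional? *ICALP*, 2010.

[6] N. Kobayashi. On decidable and undecidable extensions of simply typed lambda calculus. *POPL*, 2025. arXiv:2411.06086.

[7] D. Luckham, D. Park and M. Paterson. On formalised computer programs. *Journal of Computer and System Sciences* 4, 1970.

[8] L. Libkin. *Elements of Finite Model Theory.* Springer, 2004.

[9] R. Loader. Finitary PCF is not decidable. *Theoretical Computer Science* 266, 2001.

[10] J. Longley and D. Normann. *Higher-Order Computability.* Springer, 2015.

[11] U. Mathur, P. Madhusudan and M. Viswanathan. Decidable verification of uninterpreted programs. *POPL*, 2019. arXiv:1811.00192.

[12] P. C. Nguyễn and D. Van Horn. Relatively complete counterexamples for higher-order programs. *PLDI*, 2015. arXiv:1411.3967.

[13] P. C. Nguyễn, S. Tobin-Hochstadt and D. Van Horn. Higher-order symbolic execution for contract verification and refutation. *Journal of Functional Programming* 27, 2017. arXiv:1507.04817.

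[14] C.-H. L. Ong and N. Tzevelekos. Functional reachability. *LICS*, 2009.

[15] K. Sieber. Reasoning about sequential functions via logical relations. In *Applications of Categories in Computer Science*, 1992.

[16] B. A. Trakhtenbrot. The impossibility of an algorithm for the decision problem for finite classes. *Doklady Akademii Nauk SSSR* 70, 1950.

[17] S.-H. You, R. B. Findler and C. Dimoulas. Dynamic symbolic execution of higher-order functions. arXiv:2006.11639, 2020.
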